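# The Price of Heterogeneity in Federated Non-Linear Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated optimization, $N$ clients with different local objectives cooperate to optimize their average. With bandit feedback and a linear model, the differences cost nothing: the average is again linear, and the regret over $T\ge N$ rounds is of order $\sqrt{NT}$. For generic non-linear parametric models, this rate has been established only for identical clients. We determine the minimax regret when every client has its own parameter. For identifiable, twice differentiable models it is

$$\sqrt{NT}+N+\min\{(hNT)^{2/3},\;N^{2/3}\sqrt T\},$$

up to logarithms and polynomial factors in the model constants, where $h$ is the standard deviation of the clients' parameters. Thus the rate $\sqrt{NT}$ is lost once $h$ exceeds $(NT)^{-1/4}$, even with unlimited communication, but collaboration gives a polynomial gain however different the clients are. Our algorithm, Fed-GO-Scout, attains this rate without knowing $h$. It places most of the exploration on a few clients, and we prove that unequal treatment is necessary: if all clients evaluate the same points, the worst-case regret is $\tilde\Omega(N\sqrt T)$. We also obtain the minimax rate for every higher order of smoothness.

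## 1 Introduction

Federated optimization seeks one decision that is good on average for many clients whose data stay local (McMahan et al., 2017). The clients usually differ. Hospitals choosing a common dosage, for example, treat different populations. In the bandit version of the problem, each client sees noisy values of its own objective, while regret is measured on the average objective (Shi and Shen, 2021; Zhu et al., 2021; W. Li et al., 2022).

The benchmark in this area is *linear speed-up*: $N$ clients running for $T$ rounds should have the regret $\sqrt{NT}$ of one learner running for $NT$ rounds. For finite-armed, linear and kernel models, heterogeneity does not obstruct it. These classes are closed under averaging, so the clients can evaluate a common point and average their rewards.

Li, Liu and Wang (2023) brought generic non-linear parametric models to federated bandits. Their algorithm, Fed-GO-UCB, explores uniformly $\sqrt{NT}$ times and linearizes the model at one shared estimate, which we call an *anchor*. It achieves linear speed-up for identical clients. They left heterogeneous clients open.

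Two difficulties arise. First, an average of $N$ members of a non-linear class is generally outside the class and has $N$ times as many parameters. Second, linearization error is a bias, which averaging does not remove. A shared anchor leaves an error of order $h^2$. Private anchors, each fitted to $m$ exploratory samples, leave an error of order $1/m$. The resulting regret bound $Nm+NT/m$ is never below $N\sqrt T$, so the regret per client does not improve with $N$.

We show that the true worst-case rate is $N^{2/3}\sqrt T+N$. In our algorithm, a few randomly chosen *scouts* each spend about $\sqrt T$ exploratory samples to produce a nearly unbiased estimate of their own function. All clients produce cheap but biased predictions, and the scouts measure the average bias. With $k$ scouts the remaining error is $1/\sqrt{kT}$. The regret is then $k\sqrt T+N\sqrt{T/k}$, which is smallest at $k=N^{2/3}$.

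**Technical novelties.** This calculation needs the cheap predictions to have squared error $1/T$, on average over clients, at every near-optimal point. Most clients cannot afford the exploration that would tell them where their predictions are wrong. We let the server learn a common design by a game in which randomly audited clients reveal the poorly predicted points. For the lower bound, we hide a weak oscillation in the distribution of the clients' parameters. A Bessel inequality for each client's posterior shows that information about its frequency must be bought with costly exploration, however adaptively this is allocated.

**Contributions.**

1. We give an algorithm for the rate in the abstract, and for its analogue under $s\ge2$ derivatives. It does not know the heterogeneity, and its communication is polylogarithmic in $T$ (Theorem 1).
2. We prove a matching lower bound for all $N$, $T$, $s$ and heterogeneity levels. The exponent $2/3$ already occurs in a model with two parameters (Theorem 2).
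3. We prove that the gain cannot be shared equally. For $s=2$, the worst-off client has regret $\tilde\Omega(\sqrt T)$ under every algorithm (Theorem 3).

## 2 Related Work

**Centralized global optimization.** Liu and Wang (2023) introduced the smoothness and growth conditions used here, together with uniform exploration followed by linearization. Our local estimates build on that idea and on barycentric spanners (Awerbuch and Kleinberg, 2008). Our outer loop is standard phased elimination (Lattimore et al., 2020).

**Federated bandit optimization.** The closest work is Li, Liu and Wang (2023), whose dependence on $N$ and $T$ we recover at $h=0$. The average objective has been studied for finitely many arms (Shi and Shen, 2021; Zhu et al., 2021), for linear and kernel models (F. Li et al., 2022, 2023), and under local smoothness in the decision variable (W. Li et al., 2022). Those bounds depend on the number of arms, a linear or kernel dimension, or a near-optimality dimension. A small number of non-linear parameters controls none of these. Personalized objectives (Shi et al., 2021) are a different problem, which we do not treat.

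**Bias correction.** That bias survives the averaging of local estimates is classical (Neyman and Scott, 1948; Zhang et al., 2013). We use randomized multilevel debiasing (Rhee and Glynn, 2015; Blanchet et al., 2019). We also use the difference estimator of survey sampling (Cassel et al., 1976), which underlies prediction-powered inference (Angelopoulos et al., 2023). The two players in our design game run Hedge (Freund and Schapire, 1997) and a Gibbs posterior (Zhang, 2006). The lower bound draws on oscillating perturbations from deconvolution (Fan, 1991) and on averaging over a hidden index (Shamir, 2014).

## 3 Preliminaries

There are $N\ge2$ clients, a server, and $T\ge2$ rounds. The decision set $\mathcal X$ has $K$ points, and $\mathcal U$ is the uniform distribution on it. A known *model* assigns a value $f_x(w)$ to each $x\in\mathcal X$ and $w\in\mathcal W=[-1,1]^d$.

In round $t$, each client $i$ chooses $x_{t,i}$ and observes $f_i(x_{t,i})+\eta_{t,i}$. The noise is a fresh draw from a centered distribution that may depend on the client and the point. Between rounds, clients may exchange messages with the server. With $\bar f=\frac1N\sum_i f_i$, the regrets are

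$$R_i=\sum_{t=1}^T\Big(\max_x\bar f(x)-\bar f(x_{t,i})\Big),\qquad R_{NT}=\sum_{i=1}^N R_i .$$

The communication cost $C_{NT}$ counts transmitted scalars. Fix known constants $G\ge1$ and $\mu\in(0,1]$, and an integer $s\ge2$.

**Assumption 1 (Realizability).** For each $i$, $f_i(x)=f_x(w_i)$ for an unknown $w_i$ in the interior of $\mathcal W$. The noise is $G$-sub-Gaussian.

**Assumption 2 (Smoothness).** Each $f_x$ is $s$ times continuously differentiable, and $\|\nabla^jf_x(w)\|_{\rm op}\le G$ for $0\le j\le s$.

**Assumption 3 (Growth).** For all $i$ and $w\in\mathcal W$,
$$L_i(w):=\mathbb E_{x\sim\mathcal U}(f_x(w)-f_x(w_i))^2\ge\mu\|w-w_i\|^2.$$

For $s=2$ these are the conditions of Li, Liu and Wang (2023), imposed on each client. On a bounded parameter set, their two-part growth condition implies Assumption 3 with an adjusted constant. We need neither dissipativity nor self-concordance. Unlike theirs, our bounds involve $\log K$. A continuous decision set on which the model is Lipschitz can be handled by restricting the candidate maximizers to a $1/(NT)$-net.

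We measure heterogeneity by

$$h=\min_{w\in\mathcal W}\Big(\frac1N\sum_i\|w_i-w\|^{2(s-1)}\Big)^{1/2}.$$

For $s=2$ this is the standard deviation of the parameters. If all $w_i$ are within $\zeta$ of one point, then $h\le\zeta^{s-1}$.

We write $a\lesssim b$ if $a\le(2dG\mu^{-1}\log(KNT))^{c}\,b$, where $c$ depends only on $s$. Put $\delta=(NT)^{-3}$ and $\varepsilon=(NT)^{-1}$. Let $\mathcal W_0$ be an $\varepsilon$-net of $\mathcal W$ with $\log|\mathcal W_0|\lesssim1$, and let $w_i^0$ be its point nearest to $w_i$.

## 4 Methodology

### 4.1 Fed-GO-Scout Algorithm

The algorithm runs in epochs indexed by $n=1,2,4,\dots$ and maintains an active set $S\subseteq\mathcal X$. A *probe* is an evaluation at a fresh point $x\sim\mathcal U$. All other evaluations, including those of idle clients, are made in $S$. Clients work in parallel, and each call to a subroutine uses fresh data and randomness. The known constants $\kappa,\kappa_1,\kappa_2\lesssim1$ are fixed in Section 5, and $r_m=\kappa/\sqrt m$.

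> **Algorithm 1: Fed-GO-Scout.** Set $S=\mathcal X$. For $n=1,2,4,\dots$, until the horizon is reached:
>
> 1. **Phase I.** Compute a shared anchor $a$ and a heterogeneity estimate $\hat h$. Put
> $$\hat\Psi_n=\sqrt{Nn}+N+\big(Nn\min\{\hat h,\,n^{-(s-1)/(2s)}\}\big)^{2/3},\qquad \epsilon_n=\frac{\kappa_2\hat\Psi_n}{Nn}.$$
> 2. **Phase II.** Compute $J$ independent estimates of $\bar f$ on $S$, where $J$ is the least odd integer above $8\log(K/\delta)$. Use (4) if $\hat h\le n^{-(s-1)/(2s)}$, and (5) otherwise. Let $\hat F$ be their pointwise median.
> 3. Replace $S$ by $\{x\in S:\hat F(x)\ge\max_S\hat F-2\epsilon_n\}$.

**Phase I.** In Regress$(m)$, a client makes $m$ probes and returns a least-squares fit over $\mathcal W_0$. The next procedure lets the server estimate $b(w_i)$ with little bias, for any smooth function $b$.

> **Algorithm 2: Debias$(a,m)$**, for $a\in\mathcal W$ and $1\le m\le n$. Put $m_\ell=2^\ell m$, and let $L\ge1$ be least with $m_L\ge n$.
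>
> 1. A draw of the functional $V_\ell$ is made as follows. Let $\hat w=\mathrm{Regress}(m_\ell)$. Set $u=\hat w$ if $\|\hat w-a\|>2r_{m_\ell}$, and $u=a$ otherwise. For $\ell<L$, put $V_\ell[b]=b(u)$.
> 2. For $\ell=L$, make $m_L$ more probes $(x_t,y_t)$ and put $V_L[b]=b(u)+\nabla b(u)^\top v$, where
> $$v=H(u)^{-1}\frac1{m_L}\sum_t\nabla f_{x_t}(u)\,(y_t-f_{x_t}(u)),\qquad H(u)=\mathbb E_{\mathcal U}\nabla f_x(u)\nabla f_x(u)^\top .$$
> If $H(u)\succeq\frac\mu2I$ fails, take $v=0$.
> 3. Choose $\ell\in\{1,\dots,L\}$ with probability $2^{-\ell}$ and return $\mathcal D=V_0+2^\ell(V_\ell-V_{\ell-1})$. With the remaining probability, return $\mathcal D=V_0$. Only the functionals that appear are drawn.

The output is described by $O(d)$ numbers.

Put $m^\circ=\lceil\sqrt{n/N}\rceil$. Every client runs Debias$(0,m^\circ)$. The server applies the outputs to the $d$ coordinate functions, averages over clients, and projects onto $\mathcal W$. The result is the anchor $a$.

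Next, for each $m\in\{1,2,4,\dots,n\}$, each client independently runs Regress$(m)$ with probability $\pi_m=\min\{1,m^\circ/m\}$. Let $X_{i,m}=1$ if client $i$ runs it and the result is farther than $2r_m$ from $a$. Otherwise let $X_{i,m}=0$. Set

$$\hat h^2=\frac1{Nm^\circ}+\frac1n+\sum_{i,m}\frac{X_{i,m}}{N\pi_m\,m^{s-1}}. \tag{1}$$

**Phase II.** Linearize$(a)$ works at any anchor $a$. Let $P_x$ be the Taylor polynomial of $f_x$ at $a$ of degree $s-1$. Using Lemma 12, the server picks at most $D=\binom{d+s-1}{d}$ points $z_j\in S$ such that every $x\in S$ has $P_x=\sum_j\beta_j(x)P_{z_j}$ with $|\beta_j(x)|\le1$. The client evaluates each $z_j$ exactly $n$ times and obtains averages $\bar y_j$. The remainder

$$b_x(w)=f_x(w)-\sum_j\beta_j(x)f_{z_j}(w) \tag{2}$$

is a known function whose derivatives of orders $0,\dots,s-1$ vanish at $a$. Estimate$(a,m)$ runs Linearize$(a)$ and Debias$(a,m)$, and returns

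$$\tilde f_i(x)=\sum_j\beta_j(x)\bar y_j+\mathcal D[b_x]. \tag{3}$$

When $\hat h$ is small, all clients run Estimate$(a,m)$ with the shared anchor and $m=\lceil(Nn\hat h)^{2/3}/N\rceil\le n$. The server forms

$$F=\frac1N\sum_i\tilde f_i. \tag{4}$$

When $\hat h$ is large, the server first obtains predictions $g_1,\dots,g_N$ from Algorithm 3. Each client then becomes a scout ($\chi_i=1$) independently with probability $p=\min\{1,(n^{1-2/s}/N)^{1/3}\}$. With $m^*=\lceil n^{1/s}\rceil$, a scout computes its own anchor $a_i=\mathrm{Regress}(m^*)$ and runs Estimate$(a_i,m^*)$. The server forms

$$F=\frac1N\sum_i\Big(g_i+\frac{\chi_i}p(\tilde f_i-g_i)\Big). \tag{5}$$

It remains to construct the predictions. In Localize$(m)$, a client computes $a'=\mathrm{Regress}(m)$, runs Linearize$(a')$, and forms

$$\mathcal V=\{w\in\mathcal W_0:\ \|w-a'\|\le2r_m,\ \ |f_{z_j}(w)-\bar y_j|\le2r_n\text{ for all }j\}.$$

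An empty $\mathcal V$ is replaced by $\mathcal W_0$.

> **Algorithm 3: Predict.** Put $M=\lceil\min\{n,N^{s/(s+1)}\}\rceil$ and $A=2\kappa_1\sqrt{M/n}$.
>
> 1. Each client $i$ runs Localize$(\lceil(n/M)^{1/s}\rceil)$. Let $q_{i,1}$ be uniform on the resulting set.
> 2. The server draws $I_1,\dots,I_M$ independently and uniformly from $[N]$. Each distinct client $i$ among them runs Localize$(m^*)$ once and sends a point $\check w_i$ of the resulting set.
> 3. For $t=1,\dots,M$:
>    - Client $I_t$ sends a sample $w'_t\sim q_{I_t,t}$. The server sets $\gamma_t(x)=\min\{1,(f_x(w'_t)-f_x(\check w_{I_t}))^2/A^2\}$.
>    - The server broadcasts $x_t\sim p_t$, where $p_t(x)\propto\exp\sum_{t'<t}\gamma_{t'}(x)$ on $S$.
>    - Each client evaluates $x_t$ exactly $\lceil n/M\rceil$ times, obtains the average $\bar y_{i,t}$, and sets $q_{i,t+1}(w)\propto q_{i,t}(w)\exp(-(f_{x_t}(w)-\bar y_{i,t})^2/A^2)$.
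> 4. Each client sends a sample $w''_i\sim\frac1M\sum_{t\le M}q_{i,t}$. Put $g_i(x)=f_x(w''_i)$.

Every subroutine takes $\lesssim n$ rounds, and hence so does an epoch. We pad epochs to at least $n$ rounds, so only epochs with $n\le T$ are started.

### 4.2 Theoretical Results

Define

$$\Psi_s(N,T,h)=\sqrt{NT}+N+\min\Big\{(hNT)^{2/3},\ N^{2/3}\,T^{\frac{s+1}{3s}}\Big\}.$$

**Theorem 1 (Regret and communication).** Under Assumptions 1–3, Fed-GO-Scout satisfies

$$\mathbb E R_{NT}\lesssim\Psi_s(N,T,h),\qquad C_{NT}\lesssim N\min\{T,N^{s/(s+1)}\}.$$

In the next two theorems, $c,C>0$ depend only on $s$. Algorithms know the model and may communicate without limit. Call a model *small* if it has standard Gaussian noise and satisfies Assumptions 2 and 3, for all parameters, with $G=4$ and $d,\mu^{-1},\log K\le C\log(NT)$. For small models, $\lesssim$ hides only logarithms.

**Theorem 2 (Matching lower bound).** For all $N,T\ge2$ and $h_0\in[0,1]$, there is a small model on which every algorithm has

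$$\mathbb ER_{NT}\ge\frac{c\,\Psi_s(N,T,h_0)}{\log^C(NT)}$$

for some parameters with $h\le h_0$. If $s=2$, $h_0=1$ and $N\le T$, one can take $d\le2$ and $\mu\ge1/3$.

**Theorem 3 (The worst-off client).** For all $N,T\ge2$, there is a small model on which every algorithm has

$$\mathbb E\max_iR_i\ge\frac{c\,T^{2/(s+2)}}{\log^C(NT)}$$

for some parameters. In particular, for $s=2$, an algorithm whose clients all evaluate the same points has worst-case regret $\tilde\Omega(N\sqrt T)$.

Theorems 1 and 2 locate the boundary of linear speed-up. For $N\le T$, and up to logarithms, regret $\sqrt{NT}$ can be guaranteed exactly when

$$h\le(NT)^{-1/4}\qquad\text{or}\qquad N\le T^{1-2/s}.$$

Theorem 3 shows that, for $s=2$, the usual scheme of averaging rewards at common points loses a factor $\min\{N^{1/3},\sqrt T\}$.

Theorem 1 also holds when clients act in turn within a round, as in Li, Liu and Wang (2023). Its communication bound never exceeds their $N^{1.5}\sqrt T$. In the lower bounds, only the additive term $N$ uses simultaneous actions.

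## 5 Proof Overview

We state the main lemmas and deduce Theorem 1 from them. Appendix C proves the lemmas and Theorems 2 and 3.

### 5.1 Phase I. Debiasing and Measuring Heterogeneity

**Lemma 4 (Regression).** There is $\kappa\lesssim1$ such that, for $m\le2T$, the output of Regress$(m)$ at client $i$ is within $r_m$ of $w_i$ with probability at least $1-\delta$.

We enlarge $\kappa$ so that $\kappa\ge\max\{2\sqrt d,\,G\sqrt{2\log(2D/\delta)}\}$.

**Lemma 5 (Debiasing).** Let $b\in C^2(\mathcal W)$ and its first two derivatives be bounded by $B$. Suppose $\|\nabla b(w)\|\le\lambda$ whenever $\|w-w_i\|\le\|a-w_i\|$. Then Debias$(a,m)$ at client $i$ makes at most $7n$ probes, makes $\lesssim m$ probes in expectation, and satisfies

$$|\mathbb E\mathcal D[b]-b(w_i)|\lesssim\frac Bn,\qquad \mathbb E(\mathcal D[b]-b(w_i))^2\lesssim\frac{\lambda^2}m+\frac{B^2}n .$$

**Lemma 6 (Heterogeneity estimate).** Let $h_a^2=\frac1N\sum_i\|w_i-a\|^{2(s-1)}$. Phase I makes $\lesssim\sqrt{Nn}+N$ probes in expectation. With probability at least $1-2NT\delta$ we have $h_a\lesssim\hat h$. Moreover,

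$$\mathbb E\hat h^2\lesssim h^2+(Nn)^{-1/2}+n^{-1}.$$

### 5.2 Phase II. Prediction, Correction and Elimination

**Lemma 7 (Local estimates).**

(a) For fixed $a$ and every $x\in S$, Estimate$(a,m)$ satisfies

$$|\mathbb E\tilde f_i(x)-f_i(x)|\lesssim\frac1n,\qquad\mathbb E(\tilde f_i(x)-f_i(x))^2\lesssim\frac1n+\frac{\|a-w_i\|^{2(s-1)}}m .$$

(b) There is $\kappa_1$ with $G\le\kappa_1\lesssim1$ such that, for $m\le n$ and with probability at least $1-2\delta$, Localize$(m)$ returns a set $\mathcal V\ni w_i^0$ with

$$\max_{w\in\mathcal V,\,x\in S}|f_x(w)-f_i(x)|\le\kappa_1\max\{n^{-1/2},m^{-s/2}\}.$$

Using part (b) directly, accuracy $n^{-1/2}$ for all clients would cost $Nn^{1/s}$ probes. The next lemma obtains it on average over clients for much less.

**Lemma 8 (Prediction).** Algorithm 3 makes $O(N+N^{2/3}n^{(s+1)/(3s)})$ probes, and for every $x\in S$,

$$\frac1N\sum_i\mathbb E(g_i(x)-f_i(x))^2\lesssim\frac1n .$$

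**Lemma 9 (Global estimate).** Condition on the history through Phase I. One estimate $F$ uses $\lesssim\hat\Psi_n$ probes in expectation. On the event $h_a\lesssim\hat h$ of Lemma 6, and for a suitable $\kappa_2\lesssim1$, every $x\in S$ has $\mathbb E(F(x)-\bar f(x))^2\le\epsilon_n^2/4$.

**Proof of Theorem 1.** On the event of Lemma 6, each estimate is within $\epsilon_n$ of $\bar f(x)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails at $x$ with probability at most $e^{-J/8}\le\delta/K$. So in each epoch, $\max_S|\hat F-\bar f|\le\epsilon_n$ except with probability $3NT\delta$. There are at most $1+\log_2T$ epochs and $R_{NT}\le2GNT$. Failures therefore contribute $\lesssim1$ to the expected regret.

Without failures, a maximizer of $\bar f$ stays active, and every point surviving epoch $n$ has gap at most $4\epsilon_n$. Evaluations in $S$ thus cost $\lesssim N$ in the first epoch, and $\lesssim Nn\epsilon_n\lesssim\hat\Psi_n$ in epoch $2n$. Each probe costs at most $2G$. Lemmas 6 and 9 now give $\mathbb ER_{NT}\lesssim\sum_n\mathbb E\hat\Psi_n$.

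By Jensen's inequality and Lemma 6,

$$\mathbb E(Nn\hat h)^{2/3}\lesssim(Nnh)^{2/3}+\sqrt{Nn}+N^{2/3}n^{1/3}.$$

Since $N^{2/3}n^{1/3}\le\sqrt{Nn}+N$, we get $\mathbb E\hat\Psi_n\lesssim\Psi_s(N,n,h)\le\Psi_s(N,T,h)$. Summing over epochs proves the regret bound.

Clients never need a description of $S$, because the server names the active points they evaluate. A call to Algorithm 3 transmits $\lesssim NM$ scalars. The rest of an epoch transmits $\lesssim N$. ∎

### 5.3 Lower Bounds. A Hidden Frequency

Take integers $d\ge2$ and $Q\ge12$, and reals $\zeta\in(0,1]$ and $\theta\in(0,\frac12]$. Put $\iota=2\log(60dN^2T)$. Choose $\tau>0$ with

$$\tau\le\frac{\zeta}{Qd\sqrt\iota},\qquad T\tau^{2s}\le\frac1\iota, \tag{6}$$

and let $\rho=Q\sqrt d\,\tau$. The model has standard Gaussian noise and two kinds of points.

- For each $k\in[Q]^d$ there is a *wave point* with value $\tau^s\phi_k(w)$, where $\phi_k(w)=\sin(k^\top w/\rho)$.
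- For each $j\in[d]$ there are $Q^d$ *coordinate points* with value $w^{(j)}-3$.

Since $\|k\|/\rho\le1/\tau$, Assumption 2 holds with $G=4$. The coordinate points give Assumption 3 with $\mu=1/(d+1)$. In fact $\|(d+1)\nabla^2L_i-2I\|_{\rm op}\le6\tau^2$, so every $L_i$ is globally strongly convex.

Under $P_0$, the $w_i$ are independent $\mathcal N(0,\rho^2I)$ vectors. Under $P_k$, they are independent with density $1+\theta\phi_k$ relative to this Gaussian. The formulas above define the interaction for all $w_i\in\mathbb R^d$.

Call the parameters *admissible* if $\|w_i\|<\zeta$ for all $i$. Admissible parameters satisfy Assumption 1 and have $h\le\zeta^{s-1}$. For them, every coordinate point has gap at least $1$. By (6) and Gaussian tails, admissibility fails under each prior with probability at most $3Nde^{-\iota/2}=1/(20NT)$.

Let $n_i$ be the number of coordinate evaluations by client $i$. Let $\overline{\rm KL}$ be the average over $k$ of ${\rm KL}(P_0\|P_k)$, computed on the transcript of all actions and observations.

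**Lemma 10 (Information).** For every algorithm,

$$\overline{\rm KL}\le\theta^2\sum_i\Big(2e^{-\iota}+e^4(6/Q)^d+e^4\,\mathbb E_0\min\{1,26d\tau^2n_i\}^{d/2}\Big).$$

**Lemma 11 (Testing).** Suppose $N\theta^2\ge\Gamma:=1250\log(40Q^d)$ and $\overline{\rm KL}\le1/8$. Then for some $k$, with $P_k$-probability at least $0.4$, the parameters are admissible and $R_{NT}\ge\theta\tau^sNT/20$.

An algorithm must therefore either spend about $\theta^{-2}\tau^{-2}$ coordinate evaluations or lose about $\theta\tau^sNT$. Balancing the two gives $(NT\tau^{s-1})^{2/3}$. The two constraints in (6) produce the two branches of the minimum in $\Psi_s$.

## 6 Conclusions and Future Work

We determined how the minimax regret of federated non-linear bandit optimization depends on the number of clients, the horizon, the heterogeneity and the smoothness. Heterogeneity has a statistical cost that communication cannot remove. For twice differentiable models, the optimal rate also requires some clients to explore far more than others.

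Our results are information-theoretic. The algorithm searches a net of the parameter space, and we have not optimized the dependence on $d$, $\mu$ and $\log K$. An oracle-efficient version and the least communication needed for the optimal rate remain open. Since the rates are worst-case over models, it would also be useful to characterize the individual models that retain linear speed-up.

## References

- A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan and T. Zrnic. Prediction-powered inference. *Science*, 2023.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- J. Blanchet, P. Glynn and Y. Pei. Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929, 2019.
- C. Cassel, C. Särndal and J. Wretman. Some results on generalized difference estimation and generalized regression estimation for finite populations. *Biometrika*, 1976.
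- J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 1991.
- Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- C. Li, C. Liu and Y.-X. Wang. Communication-efficient federated non-linear bandit optimization. arXiv:2311.01695, 2023.
- F. Li, X. Zhou and B. Ji. Differentially private linear bandits with partial distributed feedback. *WiOpt*, 2022.
- F. Li, X. Zhou and B. Ji. (Private) kernelized bandits with distributed biased feedback. arXiv:2301.12061, 2023.
- W. Li, Q. Song, J. Honorio and G. Lin. Federated $\mathcal X$-armed bandit. arXiv:2205.15268, 2022.
- C. Liu and Y.-X. Wang. Global optimization with parametric function approximation. *ICML*, 2023.
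- B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- J. Neyman and E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.
- C. Shi and C. Shen. Federated multi-armed bandits. *AAAI*, 2021.
- C. Shi, C. Shen and J. Yang. Federated multi-armed bandits with personalization. *AISTATS*, 2021.
- T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.
- Y. Zhang, J. Duchi and M. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 2013.
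- Z. Zhu, J. Zhu, J. Liu and Y. Liu. Federated bandit: a gossiping approach. *POMACS*, 2021.

## Appendix A. Notation Table

| Symbol | Meaning |
|---|---|
| $n$, $S$ | epoch scale and active set |
| $r_m$ | regression radius after $m$ probes |
| $m^\circ$, $m^*$ | $\lceil\sqrt{n/N}\rceil$ and $\lceil n^{1/s}\rceil$ |
| $h$, $h_a$, $\hat h$ | heterogeneity, spread around the anchor, and its estimate |
| $b_x$, $\mathcal D$ | linearization remainder and debiasing functional |
| $g_i$, $\tilde f_i$ | cheap prediction and nearly unbiased estimate |
| $\rho$, $\tau$, $\theta$ | prior scale, oscillation scale and tilt in the lower bound |

## Appendix B. Auxiliary Lemmas

**Lemma 12 (Awerbuch and Kleinberg, 2008).** A finite subset of a $D$-dimensional real vector space contains at most $D$ elements such that every member of the subset is a linear combination of them with coefficients in $[-1,1]$.

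**Lemma 13.** Let $|\Delta|\le A$ be fixed, and let $\xi$ be centered and $(A/2)$-sub-Gaussian. Put $Z=(\Delta^2-2\Delta\xi)/A^2$ and $u=\Delta^2/A^2$. Then $\mathbb Ee^{-Z}\le1-u/4$ and $\mathbb Ee^Z\le1+4u$.

*Proof.* The two expectations are at most $e^{-u/2}$ and $e^{3u/2}$, and $u\in[0,1]$. ∎

**Lemma 14 (Hedge).** Let $\gamma_t:S\to[0,1]$ and $p_t\propto\exp\sum_{t'<t}\gamma_{t'}$. Then every $x\in S$ has $\sum_t\gamma_t(x)\le\log|S|+2\sum_t\langle p_t,\gamma_t\rangle$.

*Proof.* The total weight starts at $|S|$. In step $t$ it is multiplied by $\langle p_t,e^{\gamma_t}\rangle\le\exp(2\langle p_t,\gamma_t\rangle)$. Its final value is at least $\exp\sum_t\gamma_t(x)$. ∎

## Appendix C. Complete Proofs

### C.1 Proof of Lemma 4

Let $\Delta_t(w)=f_{x_t}(w)-f_{x_t}(w_i)$. The least-squares fit $\hat w$ minimizes

$$Z(w)=\sum_t\frac{\Delta_t(w)^2-2\Delta_t(w)\eta_t}{4G^2}.$$

Put $U(w)=mL_i(w)/(4G^2)$. Lemma 13 with $A=2G$ gives $\mathbb Ee^{-Z(w)}\le e^{-U(w)/4}$ and $\mathbb Ee^{Z(w)}\le e^{4U(w)}$.

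Let $\Gamma_0=\log(2|\mathcal W_0|/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $U/4-\Gamma_0\le Z\le4U+\Gamma_0$ on all of $\mathcal W_0$. Then $U(\hat w)\le16U(w_i^0)+8\Gamma_0$. Since $U(w_i^0)\le m\varepsilon^2/4\le1$, Assumption 3 gives $\|\hat w-w_i\|^2\le4G^2(16+8\Gamma_0)/(\mu m)$. ∎

### C.2 Proof of Lemma 5

We have $m_L\le2n$. The number of probes is at most $m+3m_L\le7n$, and its expectation is at most $m+\sum_{\ell=1}^L2^{-\ell}\cdot3m_\ell\lesssim m$.

Consider level $\ell$, write $r=r_{m_\ell}$, and suppose $\|\hat w-w_i\|\le r$. If $u=a$, then $\|a-w_i\|\le3r$. Otherwise $\|a-w_i\|>r\ge\|u-w_i\|$. So with probability at least $1-\delta$,

$$\omega:=\|u-w_i\|\le\min\{3r,\|a-w_i\|\}. \tag{7}$$

On this event, $|b(u)-b(w_i)|\le3\lambda r$ and $\|\nabla b(u)\|\le\lambda$.

Now consider the correction $v$. Letting $w\to w_i$ in Assumption 3 shows that $H(w_i)\succeq\mu I$. Also $\|H(u)-H(w_i)\|_{\rm op}\le2G^2\omega$. If $H(u)\succeq\frac\mu2I$, Taylor's theorem gives $\|\mathbb E[v\mid u]-(w_i-u)\|\le G^2\omega^2/\mu$. Otherwise $v=0$ and $\omega\ge\mu/(4G^2)$, so the same norm equals $\omega\le4G^2\omega^2/\mu$. In both cases,

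$$\|\mathbb E[v\mid u]-(w_i-u)\|\lesssim\omega^2,\qquad\mathbb E[\|v\|^2\mid u]\lesssim\omega^2+1/m_L . \tag{8}$$

The levels telescope, so $\mathbb E\mathcal D[b]=\mathbb EV_L[b]$. Taylor's theorem for $b$, with (7) and (8), bounds the bias by $\lesssim B\,\mathbb E\omega^2\lesssim B/n$.

The same two displays give $\mathbb E(V_\ell[b]-b(w_i))^2\lesssim\lambda^2/m_\ell+B^2\delta$ at every level. Therefore

$$\mathbb E(\mathcal D[b]-b(w_i))^2\lesssim\sum_{\ell=0}^L2^\ell\Big(\frac{\lambda^2}{m_\ell}+B^2\delta\Big)\lesssim\frac{\lambda^2}m+B^2n\delta .$$

Finally, $n\delta\le1/n$. ∎

### C.3 Proof of Lemma 6

Each client makes $\lesssim m^\circ$ probes in expectation, and $\sqrt{Nn}\le Nm^\circ\le\sqrt{Nn}+N$.

Let $\bar w=\frac1N\sum_iw_i$. Lemma 5 with $B=\lambda=1$ and independence across clients give $\mathbb E\|a-\bar w\|^2\lesssim1/(Nm^\circ)+1/n$. By Jensen's inequality, $\bar w$ is within $h^{1/(s-1)}$ of the minimizer in the definition of $h$. The diameter of $\mathcal W$ is $\lesssim1$, so

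$$\mathbb Eh_a^2\lesssim h^2+\mathbb E\|a-\bar w\|^2\lesssim h^2+(Nn)^{-1/2}+n^{-1}. \tag{9}$$

Condition on $a$. Put $\varrho_i=\|w_i-a\|$, and let $Y$ be the sum over $(i,m)$ in (1).

*Upper bound.* If $\varrho_i\le r_m$, then $\mathbb EX_{i,m}\le\pi_m\delta$. Summing geometric series,

$$\mathbb EY\le2\delta+\frac1N\sum_i\sum_{m>\kappa^2/\varrho_i^2}m^{1-s}\le2\delta+2h_a^2 .$$

With (9), this proves the bound on $\mathbb E\hat h^2$.

*Lower bound.* Except with probability $NT\delta$, all regressions used in (1) are accurate in the sense of Lemma 4. In that case $Y\ge Y'$, where $Y'$ replaces $X_{i,m}$ by the indicator that client $i$ is selected at scale $m$ and $\varrho_i>3r_m$.

The terms of $Y'$ with $\pi_m=1$ are deterministic. The others are independent and lie in $[0,1/(Nm^\circ)]$, because $s\ge2$. For $X\in[0,1]$ we have $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Hence, with probability at least $1-\delta$,

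$$Y'\ge\tfrac12\mathbb EY'-\frac{\log(1/\delta)}{Nm^\circ},\qquad\text{where}\quad\mathbb EY'=\frac1N\sum_{i,m}m^{1-s}\,\mathbb 1\{\varrho_i>3r_m\}.$$

If $\varrho_i\le3r_n$, then $\varrho_i^{2(s-1)}\lesssim1/n$. Otherwise take the least dyadic $m$ with $\varrho_i>3r_m$. Since $\kappa\ge2\sqrt d$, we have $m\ge2$. Thus $\varrho_i\le3r_{m/2}$ and $\varrho_i^{2(s-1)}\lesssim m^{1-s}$. It follows that $h_a^2\lesssim\mathbb EY'+1/n\lesssim\hat h^2$. ∎

### C.4 Proof of Lemma 7

The derivatives of $b_x$ up to order $s$ are bounded by $(D+1)G$, and those of order below $s$ vanish at the anchor. Hence

$$|b_x(w)|\lesssim\|w-a\|^s,\qquad\|\nabla b_x(w)\|\lesssim\|w-a\|^{s-1}. \tag{10}$$

(a) By (2) and (3),

$$\tilde f_i(x)-f_i(x)=\sum_j\beta_j(x)(\bar y_j-f_i(z_j))+\big(\mathcal D[b_x]-b_x(w_i)\big).$$

The sum is centered and has variance $\lesssim1/n$. For the last term, apply Lemma 5 with $B\lesssim1$ and $\lambda\lesssim\|a-w_i\|^{s-1}$, as (10) allows.

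(b) With probability at least $1-2\delta$, we have $\|a'-w_i\|\le r_m$ and $|\bar y_j-f_i(z_j)|\le r_n$ for all $j$. Since $\varepsilon\le r_m$ and $G\varepsilon\le r_n$, this implies $w_i^0\in\mathcal V$. For $w\in\mathcal V$ and $x\in S$, (2) and (10) at the anchor $a'$ give

$$|f_x(w)-f_i(x)|\le|b_x(w)|+|b_x(w_i)|+3Dr_n\lesssim m^{-s/2}+n^{-1/2}.\qquad∎$$

### C.5 Proof of Lemma 8

*Probes.* Their number is at most $N\lceil(n/M)^{1/s}\rceil+Mm^*$. If $N^{s/(s+1)}\ge n$, then $M=n$ and this is $O(N)$. Otherwise it is $O(N+N^{s/(s+1)}n^{1/s})$. In this case $N^{1/(s+1)}\le n^{1/s}$, so

$$N^{\frac s{s+1}}n^{\frac1s}=N^{\frac23}N^{\frac{s-2}{3(s+1)}}n^{\frac1s}\le N^{\frac23}n^{\frac{s+1}{3s}}.$$

*Conditioning.* For the analysis, generate $\check w_i$ for every client, independently of $I_1,\dots,I_M$. This does not change the law of the output. Lemma 7(b) holds for all $2N$ calls to Localize except with probability $4N\delta$. That exception contributes $\lesssim1/n$ to the claimed bound. Condition on successful outcomes of these calls.

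For $x\in S$ and $w$ in the support of $q_{i,1}$, we then have

$$|f_x(w)-f_i(x)|\le A/2,\qquad|f_x(\check w_i)-f_i(x)|\le\alpha:=\kappa_1/\sqrt n\le A/2 .$$

In particular, the truncation in $\gamma_t$ has no effect.

Let $\mathcal H_t$ be the history of loop steps before $t$, including $I_1,\dots,I_{t-1}$ but no later indices. It determines $p_t$ and all $q_{i,t}$, and it is independent of $I_t$. Define

$$e_t(x)=\frac1N\sum_i\mathbb E_{w\sim q_{i,t}}(f_x(w)-f_i(x))^2 .$$

*The errors at the chosen points are small.* Fix $i$. Put $\Delta_t(w)=f_{x_t}(w)-f_i(x_t)$ and $\xi_t=\bar y_{i,t}-f_i(x_t)$. Given $\mathcal H_t$ and $x_t$, the variable $\xi_t$ is centered and sub-Gaussian with parameter $G\sqrt{M/n}\le A/2$. Let

$$W_t=\mathbb E_{w\sim q_{i,1}}\exp\Big(-A^{-2}\sum_{t'\le t}\big(\Delta_{t'}(w)^2-2\Delta_{t'}(w)\xi_{t'}\big)\Big).$$

The ratio $W_t/W_{t-1}$ is the $q_{i,t}$-average of the $t$-th factor. Jensen's inequality and Lemma 13 give

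$$\mathbb E[\log(W_t/W_{t-1})\mid\mathcal H_t,x_t]\le-\frac{\mathbb E_{w\sim q_{i,t}}\Delta_t(w)^2}{4A^2}.$$

Keeping only the atom $w_i^0$ gives $\mathbb E\log W_M\ge-\log|\mathcal W_0|-MG^2\varepsilon^2/A^2$. Sum over $t$ and average over $i$ to obtain

$$\sum_t\mathbb E\langle p_t,e_t\rangle\le4A^2\log|\mathcal W_0|+4MG^2\varepsilon^2\lesssim M/n. \tag{11}$$

*The errors at all active points are small.* Since $I_t$ is uniform given $\mathcal H_t$,

$$\tfrac12e_t(x)-\alpha^2\le A^2\,\mathbb E[\gamma_t(x)\mid\mathcal H_t]\le2e_t(x)+2\alpha^2 .$$

Take expectations in Lemma 14 and use (11). For every $x\in S$,

$$\tfrac12\sum_t\mathbb Ee_t(x)\le A^2\log K+4\sum_t\mathbb E\langle p_t,e_t\rangle+5M\alpha^2\lesssim M/n .$$

The quantity in the lemma equals $\frac1M\sum_t\mathbb Ee_t(x)$. ∎

### C.6 Proof of Lemma 9

The estimate (4) uses $\lesssim Nm\le\hat\Psi_n$ probes in expectation. Its summands are independent, so Lemma 7(a) gives

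$$\mathbb E(F(x)-\bar f(x))^2\lesssim\frac1{n^2}+\frac1{Nn}+\frac{h_a^2}{Nm}.$$

When $h_a\lesssim\hat h$, the last term is $\lesssim(Nn\hat h)^{4/3}/(Nn)^2$. The total is then $\lesssim(\hat\Psi_n/(Nn))^2$.

For (5), apply Lemma 7(a) given the scout's anchor, and then apply Lemma 4. A scout's estimate has bias $\lesssim1/n$ and mean squared error $\lesssim1/n+(m^*)^{-s}+\delta\lesssim1/n$.

Given the predictions, the summands of (5) are independent. The $i$-th has mean $\mathbb E\tilde f_i(x)$ and variance at most $p^{-1}\mathbb E[(\tilde f_i(x)-g_i(x))^2\mid g_i]$. By Lemma 8,

$$\mathbb E(F(x)-\bar f(x))^2\lesssim\frac1{n^2}+\frac1{Npn}\le\frac{N^2+Nn+\big(N^{2/3}n^{(s+1)/(3s)}\big)^2}{(Nn)^2}\le\Big(\frac{\hat\Psi_n}{Nn}\Big)^2 .$$

The scouts make $\lesssim Np\,n^{1/s}\le N^{2/3}n^{(s+1)/(3s)}$ probes in expectation. Lemma 8 bounds the remaining probes. ∎

### C.7 Proof of Lemma 10

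Let $\mathcal H$ be the transcript, and put $u_{ik}=\mathbb E_0[\phi_k(w_i)\mid\mathcal H]$. The likelihood of $\mathcal H$ is a product of policy factors, which do not involve the parameters, and one factor for each $w_i$. The posterior under $P_0$ is therefore a product measure, and

$$\frac{dP_k}{dP_0}(\mathcal H)=\prod_i(1+\theta u_{ik}).$$

We have $\mathbb E_0u_{ik}=0$, and $-\log(1+z)\le-z+z^2$ for $|z|\le\frac12$. Hence

$$\overline{\rm KL}\le\theta^2\sum_i\mathbb E_0\Big[Q^{-d}\sum_ku_{ik}^2\Big]. \tag{12}$$

Fix a client $i$ and a transcript. Let $\nu$ be the probability measure proportional to the Gaussian prior times the likelihood of this client's coordinate evaluations. It is Gaussian, with independent coordinates of variance at least $\rho^2/v$, where $v=1+\rho^2n_i$. Define

$$\Lambda(w)=\exp\sum_t\Big(f_{x_t}(w)y_t-\tfrac12f_{x_t}(w)^2\Big),$$

where the sum runs over the client's wave evaluations. The posterior of $w_i$ has density $g=\Lambda/\nu(\Lambda)$ relative to $\nu$.

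Consider the functions $\exp(\mathrm i\,k^\top w/\rho)$ in $L^2(\nu)$. Their Gram matrix has entries of modulus at most $\exp(-\|k-k'\|^2/(2v))$. Its absolute row sums, and hence its operator norm, are at most $(1+\sqrt{2\pi v})^d\le(13v)^{d/2}$. Each $u_{ik}$ is the imaginary part of the $\nu$-integral of $g$ times one of these functions. Bessel's inequality for this Gram matrix gives

$$\sum_ku_{ik}^2\le(13v)^{d/2}\,\|g\|_{L^2(\nu)}^2. \tag{13}$$

To control the norm, use the identity

$$\|g\|_{L^2(\nu)}^2=\frac{\nu(\Lambda^2)}{\nu(\Lambda)^2}=\mathbb E_0[\Lambda(w_i)\mid\mathcal H]\cdot\mathbb E_0[\Lambda(w_i)^{-1}\mid\mathcal H].$$

Given the parameters, $\log\Lambda(w_i)=\sum_{t\le T}(c_t\eta_{t,i}+c_t^2/2)$, where the $c_t$ are predictable and $|c_t|\le\tau^s$. By (6), $\mathbb E_0\Lambda(w_i)^{\pm\iota}\le e^{(\iota+1)/2}\le e^\iota$. Conditional Jensen and Markov inequalities show that each factor in the identity exceeds $e^2$ with probability at most $e^{-\iota}$.

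Outside these two events, combine (13) with $|u_{ik}|\le1$, $v\le2\max\{1,\rho^2n_i\}$ and $\rho^2/Q^2=d\tau^2$. This yields

$$Q^{-d}\sum_ku_{ik}^2\le e^4\min\{1,13v/Q^2\}^{d/2}\le e^4(6/Q)^d+e^4\min\{1,26d\tau^2n_i\}^{d/2}.$$

On the two exceptional events, the left side is at most $1$. Substituting in (12) finishes the proof. ∎

### C.8 Proof of Lemma 11

The Gaussian characteristic function gives

$$\mathbb E_k\phi_{k'}(w_i)=\frac\theta2\Big(e^{-\|k-k'\|^2/2}-e^{-\|k+k'\|^2/2}\Big).$$

This is at least $0.49\theta$ for $k'=k$ and at most $0.304\theta$ otherwise. By Hoeffding's inequality, all $Q^d$ averages over clients are within $0.04\theta$ of their means, except with probability $2Q^de^{-N\theta^2/1250}\le1/20$. So with $P_k$-probability at least $0.9$, the parameters are admissible and every point other than wave point $k$ has gap at least $\theta\tau^s/10$.

Let $B_k$ be the event that wave point $k$ is evaluated more than $NT/2$ times. These events are disjoint. By Pinsker's and Jensen's inequalities,

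$$Q^{-d}\sum_kP_k(B_k)\le Q^{-d}+\sqrt{\overline{\rm KL}/2}\le\tfrac12 .$$

Choose $k$ with $P_k(B_k)\le\frac12$, and intersect $B_k^c$ with the event above. ∎

### C.9 Proof of Theorem 2

*The terms $\sqrt{NT}$ and $N$.* Take $\mathcal X=\{\pm1\}$, $f_x(w)=xw$, and identical clients. For $w=\pm\frac12(NT)^{-1/2}$, the two transcript laws have KL divergence $\frac12$. Their total variation distance is at most $\frac12$, so one sign has expected regret at least $\sqrt{NT}/4$. For $w=\pm\frac12$, one sign has expected regret at least $N/2$ in the first round.

*The remaining term.* Assume $h_0>0$. Use the construction of Section 5.3 with

$$\zeta=h_0^{1/(s-1)},\qquad Q=12,\qquad d=\lceil\log_2(10^4N)\rceil,$$

and the largest $\tau$ allowed by (6). This model is small. Put

$$\theta=(NT\tau^{s+2})^{-1/3},\qquad\Phi=(NT\tau^{s-1})^{2/3}=\theta\tau^sNT=(\theta\tau)^{-2}.$$

Up to logarithmic factors, $\Phi$ is at least the last term of $\Psi_s(N,T,h_0)$.

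In the following three cases, $\Phi$ is at most $\sqrt{NT}$ times a logarithm, so the two-point model already suffices.

- If $\theta>\frac12$, then $NT\tau^{s+2}<8$, and $\Phi\le4(NT)^{2/(s+2)}\le4\sqrt{NT}$.
- If $N\theta^2<\Gamma$, then $\tau^s\le T^{-1/2}$ gives $\Phi\le\sqrt{\Gamma NT}$.
- If $\Phi\le2\cdot10^5d$, the claim is immediate.

Assume that none of these holds. Let $R^*$ be the algorithm's worst expected regret over admissible parameters, and suppose $R^*\le\Phi/(2\cdot10^5d)$. Each coordinate evaluation costs at least $1$ on admissible parameters, so

$$\mathbb E_0\sum_in_i\le R^*+1\le10^{-5}\Phi/d.$$

Our choice of $d$ ensures

$$N\theta^2(6/Q)^d\le10^{-4}. \tag{14}$$

Since $d\ge2$, we have $\min\{1,z\}^{d/2}\le z$ for $z\ge0$. Lemma 10 therefore gives

$$\overline{\rm KL}\le2Ne^{-\iota}+10^{-4}e^4+26e^4\cdot10^{-5}<\tfrac18 .$$

Lemma 11 now yields $R^*\ge\Phi/50$, a contradiction. Hence $R^*>\Phi/(2\cdot10^5d)$. Choosing whichever model gives the larger bound proves the first claim.

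*Two parameters.* Let $s=2$, $h_0=1$ and $N\le T$. Take $d=2$, $\tau=(T\iota)^{-1/4}$ and $Q=\lfloor1/(2\tau\sqrt\iota)\rfloor$. Then (6) holds, $Q^2$ is of order $\sqrt{T/\iota}$, and $N\theta^2=N^{1/3}\iota^{2/3}\le T^{1/3}\iota^{2/3}$. For $T$ above an absolute constant, $Q\ge12$ and (14) hold, and the argument is unchanged. For smaller $T$, the two-point model suffices. ∎

### C.10 Proof of Theorem 3

Take $Q=12$, $d=\lceil\log_2(10^4N)\rceil$, $\zeta=1$, $\theta=\frac12$ and

$$\tau=\frac{T^{-1/(s+2)}}{12d\sqrt\iota}.$$

Then (6) holds because $s\ge2$. The condition $N\theta^2\ge\Gamma$ holds once $N$ exceeds an absolute constant. For smaller $N$, the two-point model gives $\mathbb E\max_iR_i\ge\frac14\sqrt{T/N}$, which suffices.

Put $n_0=1/(104d\tau^2)$. Modify the given algorithm as follows. As soon as some client is about to exceed $n_0$ coordinate evaluations, all clients switch permanently to a fixed wave point. The modified algorithm has $26d\tau^2n_i\le\frac14$, so Lemma 10 gives

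$$\overline{\rm KL}\le\frac N4\big(2e^{-\iota}+2e^42^{-d}\big)\le\frac18 .$$

By Lemma 11, under some $P_k$ and with probability at least $0.4$, the parameters are admissible and the modified algorithm has regret at least $\tau^sNT/40$.

Run both algorithms with the same randomness and consider this event. If no switch occurs, the original algorithm has $\max_iR_i\ge\tau^sT/40$. If a switch occurs, it has $\max_iR_i\ge n_0$. Some admissible parameters therefore satisfy

$$\mathbb E\max_iR_i\ge0.4\min\{\tau^sT/40,\ n_0\}\ge\frac{c\,T^{2/(s+2)}}{\log^C(NT)}.$$

If all clients evaluate the same points, then $R_{NT}=N\max_iR_i$, which gives the last claim. ∎
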